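# Complete Asymptotic Expansions for Tikhonov Regularised Monotone Dynamics and Primal-Dual Algorithms with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the system $C\dot u+Mu+\varepsilon(t)u\ni0$ and its proximal discretization approach the minimum norm zero $\bar u$ of $M$. The space is finite-dimensional, $C$ is symmetric positive definite with $\|C\|\le\alpha$, and $M$ is maximally monotone with a graph that is subanalytic near $(\bar u,0)$. No smoothness, metric subregularity or strict complementarity is assumed. For $\varepsilon(t)=\alpha\delta/t$, trajectories and iterates equal a finite sum of rational powers of $t$, independent of the starting point, up to $\mathcal O(t^{-\delta}\ln t)$. For $\varepsilon(t)=\alpha\delta t^{-a}$ with rational $a\in(0,1)$, they have a complete Gevrey expansion, accurate to $\exp(-ct^{1-a})$, and the flow has a non-oscillating trajectory that attracts all others. Neither remainder scale can be improved in general. As a consequence, one summation method with bounded, data-independent weights recovers $\bar u$ from $N$ iterates with error at most $N^{-\delta+o(1)}$ in the first case, and faster than any power of $N$ in the second. The results apply to the regularised Chambolle–Pock algorithm on every finite-dimensional semialgebraic convex composite problem whose Lagrangian has a saddle point.

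**Keywords.** Asymptotic expansion; Maximally monotone operator; Non-oscillation; Primal-dual algorithm; Subanalytic set; Tikhonov regularization.

## 1. Introduction

Consider the composite problem
$$\min_{x\in\mathscr X}\ f(x)+g(Ax),\tag{$\mathscr P$}$$
under the assumptions
$$\begin{cases}*\ \ \mathscr X,\mathscr Y\text{ are Euclidean spaces and }A:\mathscr X\to\mathscr Y\text{ is linear},\\ *\ \ f,g\text{ are proper, closed and convex, and }\partial f,\partial g\text{ have subanalytic graphs},\\ *\ \ \mathscr L(x,\lambda)=f(x)+\langle\lambda,Ax\rangle-g^*(\lambda)\text{ has a saddle point}.\end{cases}\tag{$\mathbf H_0$}$$
The second condition holds when each of $f,g$ is the sum of a proper closed semialgebraic convex function and a finite real analytic convex function. This covers linear, second-order cone and semidefinite programs, total variation and nuclear norm models, and logistic losses.

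Fix $\tau>0$ with $\tau\|A\|<1$. On $\mathscr H=\mathscr X\times\mathscr Y$, set
$$M(x,\lambda)=\tau\big(\partial f(x)+A^*\lambda,\ \partial g^*(\lambda)-Ax\big),\qquad C=\begin{pmatrix}I&-\tau A^*\\-\tau A&I\end{pmatrix}.\tag{1.1}$$
The saddle points are the zeros of the maximally monotone operator $M$. To reach the zero $\bar u$ of minimum norm, Battahi, Chbani and Riahi [1] studied the system
$$C\dot u(t)+Mu(t)+\varepsilon(t)u(t)\ni0\tag{$S_0$}$$
and the algorithm
$$C(u_k-u_{k-1})+Mu_k+\varepsilon_ku_k\ni0.\tag{$S_k$}$$
For the data (1.1), with $\sigma_k=(1+\varepsilon_k)^{-1}$, the latter is a regularised form of the Chambolle–Pock method [2]:
$$\begin{cases}x_k=\operatorname{prox}_{\tau\sigma_kf}\big(\sigma_k(x_{k-1}-\tau A^*\lambda_{k-1})\big),\\ \lambda_k=\operatorname{prox}_{\tau\sigma_kg^*}\big(\sigma_k(\lambda_{k-1}+\tau A(2x_k-x_{k-1}))\big).\end{cases}\tag{1.2}$$

The results of [1] concern convergence to $\bar u$, without a rate, and residual bounds that are at best $\mathcal O(1/k)$. The experiments in [1] show much more. When the constant in the schedule $\varepsilon_k\asymp1/k$ grows, convergence accelerates far beyond these bounds, a discrepancy that the authors point out. We therefore ask what the iterates actually look like, and what this constant controls.

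**Earlier work.** Convergence of Tikhonov regularised flows to $\bar u$ goes back to Attouch and Cominetti [3] and to Cominetti, Peypouquet and Sorin [4]. Boţ and Nguyen [5] proved $\mathcal O(1/t)$ residual estimates. Under Łojasiewicz or Hölder conditions, polynomial upper bounds on the error are known for unregularised methods [6, 7] and for Halpern-type projection methods [8].

Finer information has required nondegeneracy. Local linear convergence of the Chambolle–Pock method on conic programs is proved under strict complementarity or related conditions [9, 10]. Kang and Yang [11] study a local second-order model for the slow regime of ADMM. Bach [12] expands the iterates of several methods at regular minimizers and applies Richardson extrapolation.

Extrapolation along exact regularization or homotopy paths is classical [13, 14]. However, the iterates of $(S_k)$ do not lie on such a path. The geometry of gradient trajectories is the subject of Thom's gradient conjecture [15] and of recent work on non-oscillation [16]. The analogous statements fail for unregularised monotone flows (Example 5.3).

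**Contributions.** Throughout the paper we assume
$$\begin{cases}*\ \ \dim\mathscr H<\infty,\text{ and }C=C^*\text{ satisfies }\beta I\preceq C\preceq\alpha I\text{ with }\beta>0,\\ *\ \ M\text{ is maximally monotone and has a zero; }\bar u\text{ is the zero of minimum norm},\\ *\ \ \text{the graph of }M\text{ is subanalytic near }(\bar u,0),\end{cases}\tag{$\mathbf H$}$$
and we use the schedules
$$\varepsilon(t)=\alpha\delta\,t^{-a},\qquad\varepsilon_k=\varepsilon(t_k),\qquad t_k=t_0+k,\tag{1.3}$$
where $\delta,t_0>0$ and $a\in(0,1]$ is rational. The case $a=1$ contains the explicit schedules of [1], after a shift of the index. We prove the following.

1. For $a=1$, trajectories and iterates have a finite expansion in rational powers, with remainder $\mathcal O(t^{-\delta}\ln t)$ (Theorems 3.1 and 4.1). Thus $\delta$ is the order to which the starting point is forgotten. The test problems of [1] all have $\bar u=0$. Their expansions are therefore empty, and only the remainder is observed.
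2. For $a<1$, the expansion continues to all orders, with a common denominator for the exponents and with Gevrey estimates (Theorems 3.2 and 4.1).
3. For $a<1$, the flow has a non-oscillating trajectory, which all others approach at the rate $\exp(-\frac{\delta}{1-a}t^{1-a})$ (Theorem 3.3).
4. Weights that do not depend on the problem remove the expansion (Theorem 4.2). With bounded weights, the rate $N^{-\delta+o(1)}$ holds under $(\mathbf H)$ for $a=1$, and the rate is superpolynomial for $a<1$. With unbounded weights and $a<1$, any rate $\exp(-N^\theta)$ with $0<\theta<1-a$ is attained.

To our knowledge, these are the first all-order expansions for such algorithms that allow arbitrary subanalytic degeneracy. In connection with item 4, Davis, Drusvyatskiy and Jiang [17] obtain a nearly linear local rate, using adaptive steps, for smooth functions with quartic growth.

The difficulty is that the solution may run along the singular set of the resolvent. There is then nothing to linearize, and each correction could bring new fractional exponents. We overcome this by working on a set of least dimension that the successive approximations approach.

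Several of our tools have classical origins. Exponents and Gevrey bounds for formal solutions of algebraic or analytic differential equations are treated in [18, 19]. Cauchy estimates on shrinking discs are used as in Neishtadt's averaging theorem [20]. The derivative bounds on cells follow Kurdyka and Pawłucki [21]. For analytic vector fields, non-oscillating realizations of formal invariant curves are due to Le Gal and Sanz [22].

Section 2 collects the preliminaries. Sections 3 and 4 treat the flow and the algorithm. Section 5 gives examples, and Appendix A contains two geometric lemmas.

## 2. Notations and Preliminaries

We write $\|u\|_C^2=\langle Cu,u\rangle$. The letters $K,c$ denote positive constants that may change from line to line. By convention, the distance to the empty set is $1$.

### 2.1. Definable sets

*Definable* means globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. We use the following facts; see [23, 24] for the first three.

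**(D1)** Definable sets are stable under Boolean operations, products and projections. Definable families of nonempty sets have definable selections. Finitely many definable sets and maps admit a common finite decomposition into $C^2$ cells on which the maps are $C^2$. If $Y\ne\emptyset$ is definable, its frontier $\operatorname{fr}Y=\overline Y\setminus Y$ has dimension less than $\dim Y$. So does the boundary in $Y$ of any definable subset.

**(D2)** A definable germ $U$ at $t=+\infty$ is the sum of a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{-j/q}$. We write $\operatorname{ord}U$ for the least $j/q$ with $c_j\neq0$, and set $\operatorname{ord}0=\infty$.

**(D3)** If $\Sigma$ is bounded, locally closed and definable, and $h$ is continuous and definable on $\Sigma$, then $|h|\le K\operatorname{dist}(\cdot,\operatorname{fr}\Sigma)^{-B}$ for some $B>0$.

**(D4)** Every definable function is piecewise given by finitely many terms built from field operations, roots and restricted analytic functions [25, Corollary 2.15].

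Let $\Omega$ be bounded, open and definable. The *elementary* functions on $\Omega$ form the smallest algebra that contains the constants and the coordinates and is closed under two operations:

- $h\mapsto h^r$, where $r\in\mathbb Q$ and $h>0$ on $\Omega$;
- $h\mapsto\Phi(h)$, where $h$ is a bounded tuple and $\Phi$ is analytic near $\overline{h(\Omega)}$.

These functions are analytic and definable. By (D4), a definable function on $\Omega$ is elementary on each of finitely many open definable sets that cover $\Omega$ up to a set of lower dimension. Indeed, it suffices to split $\Omega$ according to the signs of all subterms, and according to whether the arguments of the restricted analytic functions lie in their defining cubes.

### 2.2. A fixed point form of the two systems

A solution of $(S_0)$ is a locally Lipschitz function on $[t_0,\infty)$ that satisfies the inclusion almost everywhere. One exists for each starting point in $\operatorname{dom}M$ [26]. We view a solution of $(S_k)$ as the function $u(t_k)=u_k$.

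To treat both systems at once, set
$$DU=\dot U\ \text{ for }(S_0),\qquad DU(t)=U(t)-U(t-1)\ \text{ for }(S_k),$$
and
$$J_\varepsilon=(I+\varepsilon^{-1}M)^{-1},\qquad\Lambda U=-\varepsilon^{-1}C\,DU,\qquad\mathcal E(U)=J_\varepsilon(\Lambda U)-U.$$
Both systems read $\mathcal E(u)=0$. The map $J_\varepsilon(v)$ is continuous in $(\varepsilon,v)$ and nonexpansive in $v$, and $J_\varepsilon(0)\to\bar u$ as $\varepsilon\to0$ [27, Chapter 23].

For definable germs, (D2) gives
$$\operatorname{ord}DU\ge\operatorname{ord}U+1,\qquad\operatorname{ord}\Lambda U\ge\operatorname{ord}U+1-a.\tag{2.1}$$
Since $D$ annihilates constants, $\Lambda U\to0$ for every bounded definable germ $U$.

**Lemma 2.1.** *There are an integer $Q\ge1$ and $r_0>0$ such that $P(\zeta,v)=J_{\zeta^Q}(v)$ extends to a definable Lipschitz map on $\mathcal B_0=[0,r_0]\times\overline B(0,r_0)$.*

*Proof.* We have $u=J_\varepsilon(v)$ if and only if $(u,\varepsilon(v-u))$ lies in the graph of $M$. For small $\varepsilon$ and $v$, this pair is close to $(\bar u,0)$. Hence $J$ is bounded and definable there, and it is $C^1$ on a dense open definable set $O$. Put
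$$\mu(\varepsilon)=\min\Big\{\varepsilon^{-1},\ \sup_{v:\,(\varepsilon,v)\in O}\|\partial_\varepsilon J_\varepsilon(v)\|\Big\}.$$
For small $\varepsilon$, choose definably a point $(\varepsilon,v(\varepsilon))\in O$ at which $\|\partial_\varepsilon J\|\ge\mu(\varepsilon)/2$.

Both $v(\varepsilon)$ and $J_\varepsilon(v(\varepsilon))$ are bounded Puiseux series in some $\varepsilon^{1/Q}$, so their derivatives are $\mathcal O(\varepsilon^{1/Q-1})$. The chain rule and $\|\partial_vJ\|\le1$ give $\mu(\varepsilon)=\mathcal O(\varepsilon^{1/Q-1})$. In particular, $\mu(\varepsilon)$ equals the supremum for small $\varepsilon$.

Thus $P$ is continuous for $\zeta>0$ and has bounded derivative outside a nowhere dense definable set. Almost every segment meets that set in finitely many points, so $P$ is Lipschitz. It extends to $\zeta=0$ by continuity. ∎

By (D2), either $J_\varepsilon(0)=\bar u$ for all small $\varepsilon$, or
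$$J_\varepsilon(0)=\bar u+c_*\varepsilon^\rho+o(\varepsilon^\rho),\qquad c_*\ne0,\quad\rho\in\mathbb Q_{>0}.\tag{2.2}$$
In the first case, which includes $\bar u=0$, we set $\rho=\infty$.

**Lemma 2.2.** *Let $u$ solve $(S_0)$ or $(S_k)$.*

1. *Suppose that $CDw+Mw+\varepsilon w\ni h$, with $w$ locally Lipschitz in the continuous case. Then $e=\|u-w\|_C$ satisfies*
$$De+\alpha^{-1}\varepsilon e\le\beta^{-1/2}\|h\|.\tag{2.3}$$
2. *Both $u$ and $Du$ are bounded.*
3. *Let $U$ be a bounded definable germ with $\operatorname{ord}\mathcal E(U)\ge s>0$. If $a<1$, then $u-U=\mathcal O(t^{-s})$. If $a=1$, then $u-U=\mathcal O(t^{-\delta}\ln t)$ for $s=\delta$, and $u-U=\mathcal O(t^{-\delta})$ for $s>\delta$.*

*Proof.* (1) Monotonicity gives
$$\langle CD(u-w),u-w\rangle+\varepsilon\|u-w\|^2\le\|h\|\,\|u-w\|.$$
The first term is at least $e\,De$. Divide by $e$ where $e>0$. Where $e=0$, we have $De\le0$ (almost everywhere, in the continuous case).

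(2) The choice $w=\bar u$, $h=\varepsilon\bar u$ shows that $u$ is bounded. This settles the discrete case. For the flow, take $w(t)=u(t+s)$ with $0<s\le1$, so that $h=(\varepsilon(t)-\varepsilon(t+s))w$. Integration of (2.3) gives $e(t)\le e(t_0)+Ks\le K's$.

(3) The germ $w=J_\varepsilon(\Lambda U)=U+\mathcal E(U)$ satisfies the inclusion in (1) with $h=CD\mathcal E(U)=\mathcal O(t^{-s-1})$. For $a=1$, multiply (2.3) by $t^\delta$, or by $\prod_{j<k}(1+\delta/t_j)\asymp t_k^\delta$, and integrate or sum. This gives
$$e(t)\le Kt^{-\delta}\Big(1+\int_1^tr^{\delta-s-1}dr\Big).$$
For $a<1$, eventually $\varepsilon/\alpha\ge(s+1)/t$. The same estimate then holds with $s+1$ in place of $\delta$. ∎

## 3. Asymptotics of the Continuous System

The proofs of Theorems 3.1 and 3.2 are written for both choices of $D$, for use in Section 4.

### 3.1. The critical schedule $\varepsilon(t)=\alpha\delta/t$

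**Theorem 3.1.** *Assume $(\mathbf H)$ and $a=1$. There are an integer $l\ge0$, rationals $0<s_1<\dots<s_l<\delta$ and nonzero vectors $c_1,\dots,c_l$ such that every solution of $(S_0)$ satisfies*
$$u(t)=\bar u+\sum_{j=1}^lc_jt^{-s_j}+\mathcal O(t^{-\delta}\ln t).\tag{3.1}$$
*The logarithm can be omitted if $\delta$ is irrational. If $\rho\ge\delta$, then $l=0$. If $\rho<\delta$, then $l\ge1$ and $s_1=\rho$.*

*Proof.* **Step 1: gaining one term.** We have
$$\Lambda(ct^{-s})=\frac{s}{\alpha\delta}\,Cc\,t^{-s}+\mathcal O(t^{-s-1}).\tag{3.2}$$
Let $U$ be a bounded definable germ with $s=\operatorname{ord}\mathcal E(U)\in(0,\delta)$. For each $v\in\mathscr H$, the limit
$$T(v)=\lim_{t\to\infty}t^s\big[J_\varepsilon(\Lambda U+t^{-s}v)-U\big]$$
exists, because the germ is bounded and definable. The map $T$ is nonexpansive, and $T(0)\ne0$.

Hence $c\mapsto T(\frac s{\alpha\delta}Cc)$ is a contraction with ratio $s/\delta$, and its fixed point $c$ is nonzero. By (3.2), $\mathcal E(U+ct^{-s})=o(t^{-s})$.

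Start from $U_1=\bar u$ and set $s_n=\operatorname{ord}\mathcal E(U_n)$, so that $s_1=\rho$. As long as $s_n<\delta$, the construction gives
$$U_{n+1}=U_n+c_nt^{-s_n},\qquad c_n\ne0,\qquad s_{n+1}>s_n.$$
If the process stops, Lemma 2.2(3) proves all the assertions, since each finite $s_n$ is rational.

**Step 2: the process stops.** Suppose instead that $s_n\uparrow s_\infty\le\delta$. The germs $X_n=(\varepsilon^{1/Q},\Lambda U_n)$ take values in $\mathcal B_0$, and $\operatorname{ord}(X_m-X_n)\ge s_n$ for $m\ge n$. Take $\pi,\Omega,\psi$ and $\ell<s_\infty$ from Lemma A.1. Since $P$ is Lipschitz, for large $n$ we have
$$U_n=P(X_n)+\mathcal O(t^{-s_n})=\psi(\pi X_n)+\mathcal O(t^{-s_n}).\tag{3.3}$$

Fix a large $i$ with $s_i>\ell$. Any ball of radius $\mathcal O(t^{-s_i})$ about $\pi X_i$ eventually lies in $\Omega$, and $\psi''=\mathcal O(t^\ell)$ on it. Also, $\psi'(\pi X_i)$ is a bounded Puiseux series. So there are a constant matrix $R_0$ and $\mu\in(0,1]$ such that
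$$\psi'=R_0+\mathcal O(t^{-\mu})$$
on every such ball.

Now fix $j\ge i$ with $s_j+\mu>s_\infty$. For $n>j$, integration along the segment from $\pi X_j$ to $\pi X_n$ gives
$$\psi(\pi X_n)=\psi(\pi X_j)+R_0\pi(X_n-X_j)+\mathcal O(t^{-s_\infty}).$$
Define $Rc=R_0\pi(0,Cc)/(\alpha\delta)$. Combining the last identity with (3.2) and (3.3), we obtain
$$\sum_{m=j}^{n-1}(I-s_mR)c_m\,t^{-s_m}=\psi(\pi X_j)-U_j+\mathcal O(t^{-s_n})\qquad(n>j).$$
The fixed Puiseux series $\psi(\pi X_j)-U_j$ has only finitely many exponents below $s_\infty$. Therefore $(I-s_mR)c_m=0$ for all large $m$. The matrix $R$ then has infinitely many eigenvalues $1/s_m$, which is impossible. ∎

### 3.2. Slow schedules

**Theorem 3.2.** *Assume $(\mathbf H)$, and let $a\in(0,1)$ be rational. There are an integer $q\ge1$ and vectors $c_0=\bar u,c_1,c_2,\dots$ with the following property, where $\kappa=q(1-a)$. For each solution of $(S_0)$ there is $K$ such that*
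$$\Big\|u(t)-\sum_{j<m}c_jt^{-j/q}\Big\|\le\Big(\frac{Km}{t^{1-a}}\Big)^{m/\kappa}\qquad(m\ge1,\ t\ge t_0).\tag{3.4}$$
*In particular, truncation at $m=\lfloor t^{1-a}/(eK)\rfloor$ leaves an error $\mathcal O(\exp(-ct^{1-a}))$. If $\rho<\infty$, then $(u(t)-\bar u)/\varepsilon(t)^\rho\to c_*$.*

*Proof.* Write $\nu=1-a$ and $\eta=1/t$.

**Step 1: definable approximations.** Set $U_0=\bar u$ and $U_{n+1}=J_\varepsilon(\Lambda U_n)$. These germs are bounded and definable. Nonexpansiveness, (2.1) and Lemma 2.2(3) give
$$\operatorname{ord}\mathcal E(U_n)=\operatorname{ord}(U_{n+1}-U_n)\ge a\rho+n\nu,\qquad u-U_n=\mathcal O(t^{-n\nu}).\tag{3.5}$$
If $\rho<\infty$, the same lemma gives $u-U_1=\mathcal O(t^{-a\rho-\nu})$. Since $U_1=J_\varepsilon(0)$, the last assertion follows.

**Step 2: an analytic equation with the same formal solution.** Apply Lemma A.1 to $X_n=(\varepsilon^{1/Q},\Lambda U_n)$, with $s_n=n\nu$. Choose an integer $L$ for which Lemma A.2 applies to the resulting maps $\gamma$ and $\psi$. Fix $j$ so large that Lemma A.1(2) holds for $n\ge j$ and $(j-1)\nu\ge L$. Put
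$$X(y)=X_j+(0,\eta^Ly),$$
$$F=\eta^{-L}\big(\psi(\pi X(y))-U_j\big),\qquad G=\operatorname{Lip}(P)\,\big(X(y)-\gamma(\pi X(y))\big).$$

At $y=0$, both $F$ and $G$ have positive order, by (3.5) and Lemma A.1(2). By Lemma A.2, they are convergent power series in $(z,y)$, where $z=\eta^{1/q}$ for some $q$. Enlarge $q$ so that $\kappa$ is an integer and $U_j$ is a power series in $z$.

Choose $r\in(0,1)$ and $K_0$ so that $U_j,F,G$ are holomorphic and bounded by $K_0$ for $|z|,\|y\|<r$. After decreasing $r$, the identity $\psi=P\circ\gamma$ gives
$$\|J_\varepsilon(\Lambda U_j+\eta^Ly)-U_j-\eta^LF(z,y)\|\le\|G(z,y)\|\tag{3.6}$$
for $0<z<r$ and real $y$ with $\|y\|<r$.

Define $\Lambda_LV=\eta^{-L}\Lambda(\eta^LV)$. This operator preserves convergent power series in $z$ and raises the order by at least $\nu$. Set
$$V_0=0,\qquad V_{i+1}=F(z,\Lambda_LV_i).$$
We claim that
$$\operatorname{ord}(V_{i+1}-V_i)\ge i\nu,\qquad\operatorname{ord}G(z,\Lambda_LV_i)\ge i\nu.\tag{3.7}$$

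The first inequality follows by induction. For the second, let $Y_i=\eta^{-L}(U_{j+i}-U_j)$. Then $X(\Lambda_LY_i)=X_{j+i}$, so $\operatorname{ord}G(z,\Lambda_LY_i)\ge(j+i)\nu$. By (3.6),
$$\operatorname{ord}\big(Y_{i+1}-F(z,\Lambda_LY_i)\big)\ge(j+i)\nu-L\ge(i+1)\nu.$$
Since $V_0=Y_0$, induction gives $\operatorname{ord}(V_i-Y_i)\ge i\nu$. This proves (3.7).

**Step 3: Cauchy estimates.** Fix $n\ge1$. Let $V$ be holomorphic and bounded by $K_0$ on $|z|<R$. Let $|z|<e^{-1/n}R$ and $|z|^q<1/(2n)$. The function
$$\chi(\omega)=(1-\omega)^{-L}V\big(z(1-\omega)^{-1/q}\big)$$
is holomorphic and bounded by $2^LK_0$ for $|\omega|<1/(2n)$.

The quantity $\eta^{-L}D(\eta^LV)$ equals $-\eta\chi'(0)$ in continuous time and $\chi(0)-\chi(\eta)$ in discrete time. Since $\eta/\varepsilon=z^\kappa/(\alpha\delta)$, the function $\Lambda_LV$ is holomorphic at such $z$. Schwarz's lemma for $\chi-\chi(0)$ gives
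$$\|\Lambda_LV(z)\|\le2^{L+2}K_0\,\delta^{-1}n|z|^\kappa.$$

Choose $\vartheta>0$ with $\vartheta<\min\{1/2,r^\kappa\}$ and $2^{L+2}K_0\vartheta/\delta<r$. By induction on $i$, each $V_i$ is holomorphic and bounded by $K_0$ on $|z|<e^{-i/n}(\vartheta/n)^{1/\kappa}$, and $\|\Lambda_LV_i\|<r$ on the next disc. Put
$$r_n=e^{-2}(\vartheta/n)^{1/\kappa},\qquad W_n=U_j+\eta^LV_n.$$

On $|z|<r_n$ we have $\|W_n\|\le2K_0$. On the same disc, $V_{n+1}-V_n$ and $G(z,\Lambda_LV_n)$ are bounded by $2K_0$ and $K_0$, and they are divisible by $z^n$ by (3.7). Schwarz's lemma and (3.6) now give
$$\|\mathcal E(W_n)\|\le3K_0(z/r_n)^n\qquad(0<z<r_n).\tag{3.8}$$

By (3.7), the series $W_n$ converge coefficientwise to a formal series $\sum c_iz^i$, with $c_0=\bar u$. The first $n$ coefficients of $W_n$ are $c_0,\dots,c_{n-1}$. None of these objects depends on $u$.

**Step 4: comparison with the solution.** Suppose that $z=t^{-1/q}\le r_n/4$. By decreasing $\vartheta$, we may assume that this forces $t\ge2t_0+4$. On $[t/2,t]$, estimate (3.8) gives
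$$\|\mathcal E(W_n)\|\le\Theta:=3K_0(2z/r_n)^n.$$
Moreover, $W_n$ and $DW_n$ are bounded there uniformly in $n$, by Cauchy's estimate.

Put $w=J_\varepsilon(\Lambda W_n)$, so that $-CDW_n\in Mw+\varepsilon w$. Monotonicity gives
$$\langle CD(u-W_n),u-w\rangle+\varepsilon\|u-w\|^2\le0.$$
Replacing $w$ by $W_n$ costs at most $K\Theta$, by Lemma 2.2(2). Hence $E=\|u-W_n\|_C^2$ satisfies $DE+2\alpha^{-1}\varepsilon E\le K\Theta$. Integration or summation over $[t/2,t]$ yields
$$\|u(t)-W_n(z)\|^2\le K\exp(-cz^{-\kappa})+Kz^{-q}(2z/r_n)^n,\tag{3.9}$$
with constants independent of $n$.

Given $m\ge1$, take $n=2m+q$. Then $r_n^{-1}\le Km^{1/\kappa}$. Both terms on the right of (3.9) are at most $(Km^{1/\kappa}z)^{2m}$; for the first, use $e^{-x}\le(p/x)^p$ with $p=2m/\kappa$. By Cauchy's estimates, $W_n$ differs from $\sum_{i<m}c_iz^i$ by at most $4K_0(z/r_n)^m$. This proves (3.4) when $z\le r_n/4$.

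If $z>r_n/4$, use the boundedness of $u$ and the bounds $\|c_i\|\le2K_0r_n^{-i}$ for $i<m$. The left side of (3.4) is then at most $K(m+1)(4z/r_n)^m$, which has the required form. ∎

### 3.3. A non-oscillating trajectory

A curve $u^*$ is *non-oscillating* if, for every definable $Y\subset\mathbb R\times\mathscr H$, the point $(t,u^*(t))$ is either eventually in $Y$ or eventually outside $Y$.

**Theorem 3.3.** *Assume $(\mathbf H)$, and let $a\in(0,1)$ be rational. Then $(S_0)$ has a non-oscillating $C^1$ solution $u^*$ on some interval $[T,\infty)$. Every solution satisfies*
$$\|u(t)-u^*(t)\|=\mathcal O\Big(\exp\Big(-\frac{\delta}{1-a}\,t^{1-a}\Big)\Big).$$

*Proof.* Keep $\eta$, $\nu$ and $U_n$ from (3.5). We use the adherent sets of Appendix A for $X_n=(\eta,U_n)$ and $s_n=n\nu$, in the compact set $[0,\eta_0]\times\overline B(\bar u,1)$. Here $\eta_0$ is small enough that $(\alpha\delta\eta_0^a)^{1/Q}\le r_0$.

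Let $\Sigma$ be an adherent $C^2$ cell of least dimension. We may take $\Sigma\subset\{\eta>0\}$, because $\{\eta=0\}$ is not adherent.

**Step 1: a tangent vector field.** For $x=(\eta,w)\in\Sigma$, put $\varepsilon=\alpha\delta\eta^a$ and
$$\Delta(x)=\min_{\|v\|\le r_0}\Big\{\|w-J_\varepsilon(v)\|+\operatorname{dist}\big((-\eta^2,-\varepsilon C^{-1}v),\,T_x\Sigma\big)\Big\}.$$
This function is continuous and definable. Choose a definable minimizer $v(x)$. Pass to an adherent subcell on which $v$ is $C^1$ and $\Delta$ is either positive or identically zero. By minimality, this subcell has the same dimension, and hence the same tangent spaces. We again call it $\Sigma$.

The frontier of $\Sigma$ is not adherent. So there is $\ell$ such that
$$\operatorname{dist}(X_n,\operatorname{fr}\Sigma)\asymp t^{-\ell}\quad\text{for each large }n.\tag{3.10}$$
For large $n$, a definable choice of nearest point to $X_n$ in $\overline\Sigma$ lies in $\Sigma$ and differs from $X_n$ by $\mathcal O(t^{-n\nu})$. Reparametrize this curve by its first coordinate. We obtain a definable germ $(\eta,\widetilde U_n)$ in $\Sigma$ with
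$$\operatorname{ord}(\widetilde U_n-U_n)\ge n\nu-1.$$

The velocity of this curve is tangent to $\Sigma$. Testing with $v=\Lambda\widetilde U_n$ therefore gives
$$\Delta(\eta,\widetilde U_n)\le\|\mathcal E(\widetilde U_n)\|=\mathcal O(t^{1-n\nu}).$$
If $\Delta$ were positive, (3.10) and (D3) applied to $1/\Delta$ would bound the order of the left side independently of $n$. Thus $\Delta\equiv0$.

It follows that $(-\eta^2,-\varepsilon C^{-1}v(x))$ is a $C^1$ vector field tangent to $\Sigma$. Along an integral curve with $\eta=1/t$, we have $w=J_\varepsilon(\Lambda w)$. Such a curve solves $(S_0)$.

**Step 2: a global integral curve.** Put $p=\ell+1$, and fix a large $n$ with $n\nu-1>p$. Let $(1/t,u^*(t))$ be the maximal integral curve with $u^*(T)=\widetilde U_n(T)$.

Apply (2.3) with $w=U_n$ and $h=CD(U_n-U_{n-1})$. If $T$ is large, $e=\|u^*-U_n\|_C$ satisfies
$$\dot e+\delta t^{-a}e\le t^{-p-1},\qquad e(T)\le T^{-p}.$$
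Since $a<1$, the function $t^{-p}$ is a supersolution for large $t$. Hence $e(t)\le t^{-p}$. By (3.10), the curve stays in a compact subset of $\Sigma$ on every bounded time interval. It is therefore defined on $[T,\infty)$.

**Step 3: non-oscillation.** Let $Y$ be definable, written in the coordinates $(\eta,w)$. The boundary $Z$ of $Y\cap\Sigma$ in $\Sigma$ has lower dimension, so it is not adherent. Thus $\operatorname{dist}(X_n,Z)\asymp t^{-\ell'}$ for some $\ell'$ and each large $n$.

Take $n\nu>\ell'$ in (3.5). Then $(1/t,u^*(t))$ eventually avoids $Z$. By connectedness, it eventually stays in $Y$ or outside $Y$. The final estimate is (2.3) with $w=u^*$ and $h=0$. ∎

## 4. The Associated Proximal Algorithms

### 4.1. Expansions of the iterates

**Theorem 4.1.** *Assume $(\mathbf H)$ and (1.3). Theorems 3.1 and 3.2 hold for the sequences generated by $(S_k)$, with $u(t)$ replaced by $u_k$ and $t$ by $t_k$. The coefficients and exponents may differ from those of the flow, but they do not depend on $u_0$.*

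*If $a<1$ or $\delta>1$, then $\sum_k\|u_k-u_{k-1}\|<\infty$, and the residuals $\xi_k=-C(u_k-u_{k-1})-\varepsilon_ku_k\in Mu_k$ satisfy*
$$\xi_k/\varepsilon_k\to-\bar u.\tag{4.1}$$

*Proof.* The two expansions were proved for both choices of $D$. If $a<1$ or $\delta>1$, taking differences in them gives $u_k-u_{k-1}=\mathcal O(k^{-1-s})$ for some $s>0$. This is summable and is $o(\varepsilon_k)$. ∎

Thus, for $a=1$ and $\delta>\rho$, the error is exactly of order $k^{-\rho}$. Increasing $\delta$ lengthens the range of the expansion but does not change this order. The next result turns the longer expansion into faster convergence.

### 4.2. Summation with data-independent weights

For large $N$, let $p=p(N)$ be the largest factorial not exceeding $(\ln N)^{1/4}$. Given indices $N=k_0>k_1>\dots>k_m$, set
$$z_j=t_{k_j}^{-1/p},\qquad w_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j},\qquad y_N=\sum_{j=0}^mw_ju_{k_j}.\tag{4.2}$$
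This is Richardson extrapolation to $z=0$. It uses the iterates of a single run and does not alter the algorithm. The bound on the weights in part (1) below is the classical one for Romberg's method [28].

**Theorem 4.2.** *Assume $(\mathbf H)$ and (1.3), and let $(u_k)$ be generated by $(S_k)$.*

1. *Take $m=p^2$ and $k_j=\lfloor3^{-pj}N\rfloor$. The weights depend only on $N$ and $t_0$, and $\sum_j|w_j|<9$ for large $N$. Moreover,*
$$\|y_N-\bar u\|\le N^{-\delta+o(1)}\quad\text{if }a=1,$$
$$\|y_N-\bar u\|=\mathcal O(N^{-s})\ \text{ for every }s>0\quad\text{if }a<1.$$
2. *Let $a<1$ and $0<\theta<1-a$. Take $m=p\lceil N^\theta\rceil$ and $k_j=N-j\lfloor N/(2m)\rfloor$. The weights depend only on $N$, $t_0$ and $\theta$, and*
$$\|y_N-\bar u\|=\mathcal O\big(\exp(-N^\theta)\big).$$

*Proof.* For every polynomial $H$ of degree at most $m$, we have $\sum_jw_jH(z_j)=H(0)$.

(1) Since $3^{pm}=N^{o(1)}$, we have $k_m=N^{1-o(1)}$. For large $N$, all the ratios $z_{j+1}/z_j$ are at least $2$. Hence
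$$\sum_j|w_j|\le\prod_{i\ge1}\frac1{1-2^{-i}}\ \cdot\ \sum_{j\ge0}\ \prod_{i=1}^j\frac1{2^i-1}<9.$$
A fixed finite sum $\bar u+\sum c_it^{-s_i}$ with positive rational $s_i$ is, for large $N$, a polynomial in $t^{-1/p}$ of degree at most $p^2$. The weights map it to $\bar u$. So $\|y_N-\bar u\|$ is at most nine times the largest remainder at the nodes, and Theorem 4.1 applies.

(2) Put $\mu=\lceil N^\theta\rceil$. For large $N$, we have $z_i\le2z_0$ and $t_N\le2N$, and the spacing of the indices is at least $N/(4m)$. The mean value theorem gives $|z_i-z_j|/z_i\ge|i-j|/(16pm)$. Therefore
$$\sum_j|w_j|\le\frac{(32pm)^m}{m!}\le(32ep)^{p\mu}=\big(N^{o(1)}\big)^\mu.$$
For large $N$, the integer $q$ divides $p$. The first $q\mu$ terms of the expansion then form a polynomial in $t^{-1/p}$ of degree less than $m$. By (3.4), the remainder at each node is at most $(KN^{-(1-a-\theta)/(1-a)})^\mu$. The product of the two bounds is eventually less than $e^{-\mu}$. ∎

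### 4.3. Application to composite and linearly constrained minimization

**Theorem 4.3.** *Assume $(\mathbf H_0)$ and $\tau\|A\|<1$, and use (1.3) with $\alpha=1+\tau\|A\|$. Let $\bar u=(\bar x,\bar\lambda)$ be the saddle point of minimum norm. Then Theorems 4.1 and 4.2 apply to algorithm (1.2).*

*Let $(\hat x_N,\hat\lambda_N)$ be obtained from $y_N$ by one step of (1.2) with $\varepsilon=0$, and put $e_N=\|y_N-\bar u\|$. Then*
$$\|(\hat x_N,\hat\lambda_N)-\bar u\|\le Ke_N,\qquad0\le\mathscr L(\hat x_N,\bar\lambda)-\mathscr L(\bar x,\hat\lambda_N)\le Ke_N^2.$$

*If $g$ is the indicator function of $\{b\}$, then also*
$$\|A\hat x_N-b\|+|f(\hat x_N)-f(\bar x)|\le Ke_N.$$
*In that case, if $a<1$ or $\delta>1$, the original iterates satisfy*
$$\frac{\tau(Ax_k-b)}{\varepsilon_k}\to\bar\lambda,\qquad\frac{\tau(f(x_k)-f(\bar x))}{\varepsilon_k}\to-\|\bar\lambda\|^2.\tag{4.3}$$

*Proof.* The graph of $M$ is the image of $\operatorname{gph}\partial f\times\operatorname{gph}\partial g$ under a linear isomorphism. So $(\mathbf H)$ holds with $\beta=1-\tau\|A\|$.

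The unregularised step $(C+M)^{-1}C$ is nonexpansive for $\|\cdot\|_C$ and fixes $\bar u$. Hence $\hat u=(\hat x_N,\hat\lambda_N)$ is within $Ke_N$ of $\bar u$, and $C(y_N-\hat u)\in M\hat u$ has norm at most $Ke_N$. For any $\xi\in M(x,\lambda)$, the subgradient inequalities give
$$0\le\mathscr L(x,\bar\lambda)-\mathscr L(\bar x,\lambda)\le\tau^{-1}\langle\xi,(x,\lambda)-\bar u\rangle.\tag{4.4}$$
This proves the gap estimate.

For linear constraints, the gap equals $f(x)-f(\bar x)+\langle\bar\lambda,Ax-b\rangle$, and $Ax-b=A(x-\bar x)$. This gives the bound on values and constraints. The first limit in (4.3) is the second component of (4.1). By (4.4), the gap at $u_k$ is $o(\varepsilon_k)$, which gives the second limit. ∎

For $a=1$, $\delta>1$ and $\bar\lambda\ne0$, formula (4.3) shows that the order $1/k$ given in [1] for values and constraints is exact.

## 5. Examples for Comparison

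In all the examples, $C=I$ and $\alpha=1$.

**Example 5.1** (The remainder scales are optimal). On $\mathscr H=\mathbb C$, let $Mu=iu$. Then
$$u(t)=u(t_0)\,e^{-i(t-t_0)}\exp\Big(-\int_{t_0}^t\varepsilon\Big).$$
Let $u(t_0)\ne0$. For $a=1$, the function $t^\delta u(t)$ has constant nonzero modulus and no limit, so (3.1) cannot be continued to order $\delta$. For $a<1$, all the coefficients vanish and $|u(t)|\asymp\exp(-\delta t^{1-a}/(1-a))$. So the power $t^{1-a}$ in Theorem 3.2 and the rate in Theorem 3.3 are optimal. Only the zero solution is non-oscillating.

For the algorithm, $M=0$ gives $u_k=u_0\prod_{j=1}^k(1+\varepsilon_j)^{-1}$. The starting point thus appears at the scale $k^{-\delta}$ for $a=1$, and at the scale $\exp(-\Theta(k^{1-a}))$ for $a<1$.

**Example 5.2** (The logarithm occurs). Let $M$ be the subdifferential of the closed convex function equal to $(y-1)^2/(2(1+x))$ for $x>-1$ and to $+\infty$ for $x<-1$. Take $a=\delta=1$. Every solution tends to $\bar u=(0,1)$. With $w=t(y-1)$, the system eventually reads
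$$\dot w=-1-\frac w{1+x},\qquad\frac d{dt}(tx)=\frac{w^2}{2t(1+x)^2}.$$
Hence $w\to-1$ and $x(t)\sim\ln t/(2t)$.

**Example 5.3** (The regularization is needed). On $\mathbb C$, let $Mu=(1+i)|u-1|^2(u-1)$. In the polar frame centred at $1$, the symmetric part of its Jacobian is $|u-1|^2\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, so $M$ is maximally monotone.

For $\varepsilon=0$, write $u-1=re^{i\phi}$. Then $\dot r=-r^3$ and $\dot\phi=-r^2$. Every nonconstant solution has $r\sim(2t)^{-1/2}$ and $\phi=\ln r+\text{const}$. It spirals and has no leading term. With the regularization, Section 3 applies with $\rho=1/3$.

**Example 5.4** (The series can diverge). On $\mathbb R$, let $Mu=u-1$ and $\varepsilon(t)=t^{-1/2}$. The expansion of the flow is $\sum_j(-1)^jb_jt^{-j/2}$, where
$$b_0=b_1=1,\qquad b_j=b_{j-1}+\tfrac{j-2}2\,b_{j-2}.$$
Thus $b_{2j}\ge(j-1)!$ for $j\ge1$.

**Example 5.5** (Smoothness cannot replace subanalyticity). On $\mathbb R$, let $Mu=-e^{-1/(1-u)}$ for $u<1$ and $Mu=0$ for $u\ge1$. This operator is monotone and $C^\infty$, and $1-J_\varepsilon(0)\sim1/\ln(1/\varepsilon)$. The trajectory starting from $0$ stays below the increasing path $J_{\varepsilon(t)}(0)$. Hence $\bar u-u(t)\ge c/\ln t$ for large $t$, and no expansion in powers of $t$ exists.

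## 6. Conclusion and Comments

Under $(\mathbf H)$ and (1.3), the solutions of $(S_0)$ and $(S_k)$ split into a series in rational powers of time and a small remainder that carries all the dependence on the starting point. For the critical schedule, the constant $\delta$ sets the order of that remainder. The fast rates observed in [1] occur because the series vanishes in those test problems. For all other problems satisfying $(\mathbf H)$, bounded universal weights recover the same exponent.

The results are asymptotic. The exponents, the constants and the time at which the expansions become accurate depend on the problem, and our proofs give no effective bounds on them. Theorem 4.2 is therefore not a uniform complexity bound. Effective estimates for semidefinite programs would be of interest. We also leave open whether the critical schedule always admits a non-oscillating trajectory, and whether inertial Tikhonov systems have similar expansions.

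## Appendix A. Sequences of Definable Germs

Let $\mathcal B$ be a compact definable set, and let $X_n$ be definable germs with values in $\mathcal B$. Suppose that the positive numbers $s_n$ increase strictly to $s_\infty\in(0,\infty]$, and that
$$\operatorname{ord}(X_m-X_n)\ge s_n\qquad(m\ge n).$$
Call a definable set $Y\subset\mathcal B$ *adherent* if $\operatorname{ord}\operatorname{dist}(X_n,Y)\ge s_n$ for every $n$.

If $Y$ is not adherent, then $\ell=\operatorname{ord}\operatorname{dist}(X_n,Y)<s_n$ for some $n$. The triangle inequality gives
$$\operatorname{dist}(X_m,Y)\asymp t^{-\ell}\qquad\text{for each }m\ge n.\tag{A.1}$$
Consequently, every finite definable partition of an adherent set has an adherent piece. The set $\mathcal B$ itself is adherent. Let $d$ be the least dimension of an adherent set.

**Lemma A.1.** *Let $P$ be a definable Lipschitz map on $\mathcal B$. There are a coordinate projection $\pi$ onto $\mathbb R^d$, a bounded open definable set $\Omega\subset\mathbb R^d$, a map $\gamma:\Omega\to\mathcal B$ with $\pi\circ\gamma=\mathrm{id}$, and $\ell\in(0,s_\infty)$ such that:*

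1. *the maps $\gamma$ and $\psi=P\circ\gamma$ are elementary with bounded first derivatives, and $\|\psi''(x)\|\le K/\operatorname{dist}(x,\Omega^c)$;*
2. *for each large $n$, as germs,*
$$\operatorname{dist}(\pi X_n,\Omega^c)\ge t^{-\ell},\qquad\operatorname{ord}\big(X_n-\gamma(\pi X_n)\big)\ge s_n.$$

*Proof.* If $d=0$, take for $\gamma$ an adherent point. Suppose that $d\ge1$, and take an adherent $C^1$ cell of dimension $d$.

At each point of this cell, select a coordinate projection whose restriction to the tangent space has the largest absolute determinant. By Cramer's rule, the tangent space is the graph, over these coordinates, of a matrix with entries in $[-1,1]$. Pass to an adherent piece on which the selected projection $\pi$ is constant.

Decompose this piece into cells, with the selected coordinates placed first. One of these cells, $\Sigma$, is adherent, and so has dimension $d$. The map $\pi$ is a local diffeomorphism on $\Sigma$. Hence $\Sigma=\gamma(\Omega)$ is a graph over an open cell, and $\gamma'$ is bounded.

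Subdivide $\Omega$, discard the pieces of lower dimension, and keep a piece whose graph is adherent. In this way we may assume that $\gamma$ and $\psi$ are elementary, and that all second and third partial derivatives of the components of $\psi$ have constant sign. The derivative $\psi'$ is bounded because $P$ is Lipschitz.

Let $h$ be a first partial derivative of a component of $\psi$. On the $i$th coordinate segment through $x$, the function $\partial_ih$ is monotone and of constant sign. So $|\partial_ih|\ge|\partial_ih(x)|$ on one side of $x$. Integration gives
$$\operatorname{dist}(x,\Omega^c)\,|\partial_ih(x)|\le2\sup|h|.$$
This proves (1).

The frontier of $\Sigma$ is not adherent. By (A.1), $\operatorname{dist}(X_n,\operatorname{fr}\Sigma)\asymp t^{-\ell_0}$ for some $\ell_0<s_\infty$ and each large $n$. Once $s_n>\ell_0$, a nearest point $\widetilde X_n$ to $X_n$ in $\overline\Sigma$ lies in $\Sigma$, and $\widetilde X_n-X_n=\mathcal O(t^{-s_n})$.

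Follow the segment from $\pi\widetilde X_n$ to a nearest point of $\Omega^c$. Since $\gamma'$ is bounded, $\gamma$ has a limit at the end of this segment, and the limit belongs to $\operatorname{fr}\Sigma$. Therefore
$$\operatorname{dist}(\pi\widetilde X_n,\Omega^c)\ge c\operatorname{dist}(\widetilde X_n,\operatorname{fr}\Sigma)\asymp t^{-\ell_0}.$$
This gives the first part of (2) for any $\ell\in(\ell_0,s_\infty)$. It also shows that the segment from $\pi\widetilde X_n$ to $\pi X_n$ lies in $\Omega$. Hence $\gamma(\pi X_n)-\widetilde X_n=\mathcal O(t^{-s_n})$, which gives the second part. ∎

Write $\eta=1/t$. Let $\mathcal A$ be the ring of convergent power series in $(\eta^{1/q},y)$, where $q$ may depend on the series.

**Lemma A.2.** *Let $h$ be elementary on $\Omega$ with bounded derivative, and let $\ell>0$. For every sufficiently large integer $L$, and every definable germ $X$ with $\operatorname{dist}(X,\Omega^c)\ge\eta^\ell$,*
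$$\eta^{-L}\big(h(X+\eta^Ly)-h(X)\big)\in\mathcal A.$$
*The threshold for $L$ does not depend on $X$.*

*Proof.* Write $\Delta_Lh=h(X+\eta^Ly)-h(X)$, with $L>\ell$. We first prove the following for every elementary $h$, without the bound on its derivative:
$$\text{for each integer }m\ge1,\quad\Delta_Lh\in\eta^m\mathcal A\ \text{ for all }L\ge L(h,m,\ell).\tag{A.2}$$

By (D3), for each elementary $h$ there is an integer $B$, independent of $X$, with $\eta^Bh(X)\in\mathcal A$. We now argue by induction on the construction of $h$. Assertion (A.2) is clear for constants and coordinates, and the preceding observation shows that it passes to sums and products.

For a power of a positive function, use
$$\Delta_L(h^r)=h(X)^r\Big[\big(1+h(X)^{-1}\Delta_Lh\big)^r-1\Big],$$
and apply the observation to $h^r$ and $h^{-1}$.

For $\Phi(h)$, the bounded tuple $h(X)$ has entries in $\mathcal A$ and tends to a point $h_0$ at which $\Phi$ is analytic. Then
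$$\Delta_L\Phi(h)=\sum_i\Phi_i\big(h(X),\Delta_Lh\big)\,\Delta_Lh_i,$$
with $\Phi_i$ analytic near $(h_0,0)$. This completes the proof of (A.2).

Now suppose that $h'$ is bounded, and take $L_1=L(h,1,\ell)$. Then
$$\Delta_{L_1}h=\eta^{L_1}h'(X)y+R(y),$$
where $R\in\mathcal A$ vanishes to second order in $y$. For $L\ge2L_1$,
$$\eta^{-L}\Delta_Lh=h'(X)y+\eta^{-L}R(\eta^{L-L_1}y).$$
The first term lies in $\mathcal A$ because $h'(X)$ is a bounded definable germ. The second lies in $\mathcal A$ because $2(L-L_1)\ge L$. ∎
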